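\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newcommand{\tr}{^\mathrm{T}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\rcl}{r_{\mathrm{cl}}}

\begin{document}

\title{Exact Distribution-Free Confidence Ellipsoids\\ around the Least Squares Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The least squares (LS) estimate is usually reported with a confidence ellipsoid that is centered at the estimate and shaped by the Gram matrix of the regressors. For independent and symmetric noises, the Sign-Perturbed Sums (SPS) method gives regions with exact coverage, but these are not ellipsoids in general, and their outer ellipsoids are conservative. This paper asks whether some radius makes the classical ellipsoid itself exact. We prove that, for two or more parameters and generic regressors, no positive and finite radius computed from the data and finitely many random signs does so. We then prove that one additional uniform random variable suffices. Whenever the largest leverage is below a constant that depends only on the confidence level, we construct a finite radius with exactly the prescribed coverage for all independent, symmetric and nonatomic noises. No moments are needed. For i.i.d.\ noises with finite variance and vanishing leverages, its ratio to the classical radius tends to one. For Gaussian regressors we obtain both properties for every limiting ratio $d/n<1$ of dimension to sample size, including the range $d>n/2$, where the SPS outer ellipsoid is the whole space.
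\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{n} estimated model is of limited use without a statement about its accuracy. In linear regression, on which much of system identification, signal processing and statistics is built, this statement is traditionally an ellipsoid. Its center is the {\em least squares} (LS) estimate, its shape is given by the Gram matrix of the regressors, and its radius is computed from the residuals \cite{Ljung}. These {\em classical ellipsoids} are the sublevel sets of the LS cost, and they are easy to use in robust design. The difficulty lies in the radius. The $F$-distribution gives exact coverage for i.i.d.\ Gaussian noises. For other i.i.d.\ noises the guarantee is asymptotic, and for nonstationary noises it can fail even in the limit.

Radii with finite sample guarantees can be obtained from {\em Probably Approximately Correct} (PAC) bounds \cite{Djehiche}, and guaranteed ellipsoids also come from {\em set membership} identification \cite{Milanese}. Both approaches typically need prior knowledge of the noise, such as a variance proxy or a bound, and both are conservative.

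The {\em Sign-Perturbed Sums} (SPS) method of Cs\'aji, Campi and Weyer \cite{SPS} only needs independent and symmetric noises. Its regions have {\em exact} coverage, but they can be nonconvex and are described by a membership test. For this reason \cite{SPS} also introduced an {\em ellipsoidal outer approximation} (EOA), which is a classical ellipsoid whose radius comes from semidefinite programs. The asymptotic shape of SPS regions was studied in \cite{Weyer} and their boundedness in \cite{Care}. Szentp\'eteri and Cs\'aji proved that both the regions \cite{SC1} and the outer ellipsoids \cite{SC2} shrink at the rate $\mathcal O(1/\sqrt n)$, and they extended the analysis to ridge regression \cite{SC3}. For the mean of symmetric random vectors, sign perturbations were used to build confidence balls in \cite{Arlot}, and Zinovev \cite{Zinovev} recently gave a valid radius that is asymptotically ideal. For all of these ellipsoids and balls the coverage guarantee is an inequality.

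Exact ellipsoids can be built around averages of subsample estimates, by the balanced subsampling ideas of \cite{Hartigan,McCarthy,Koning}. We recall this in Section~\ref{sec:sps}. Such an average equals the LS estimate only for special regressors.

The starting point of this paper is the choice left by \cite{SPS,SC2} between an exact region and a classical ellipsoid. We ask whether one can have both, that is, whether the LS error has a data-driven bound that holds with probability exactly $p$ for every symmetric noise. One cannot simply discard the EOA with a suitable probability, since its excess coverage depends on the unknown noise distributions. The question is a multivariate, distribution-free relative of the Behrens--Fisher problem \cite{Linnik}, and to our knowledge it has not been answered. The main contributions are:
\begin{enumerate}
\item We prove that for $d\ge2$ parameters and generic regressors, an exact radius has no atoms in $(0,\infty)$ given the data. This rules out all nontrivial rules that are deterministic or use only the random objects of SPS. We assume nothing but measurability, and we need exactness only for Gaussian noises with nearly equal variances (Theorem~\ref{thm:no}).

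\item We construct exact classical ellipsoids, using one uniform random variable besides the signs, for all regressors with small leverage and in every dimension (Theorem~\ref{thm:exact}). We give PAC bounds for their sizes and show that their radius is asymptotically the classical one.

\item For Gaussian regressors we construct exact classical ellipsoids with asymptotically classical radius for every limiting ratio $d/n<1$ (Theorem~\ref{thm:high}). When $d>n/2$, the EOA is unbounded and no two disjoint subsamples determine the parameter.
\end{enumerate}
The constructions that reach the classical radius have very large constants, and they should be read as existence results. A closed-form exact radius with moderate requirements and the rate $\mathcal O(1/\sqrt n)$ is given in Proposition~\ref{prop:closed}.

Our constructions make a nearly exact test polynomial and then subtract an unbiased estimate of its coverage error. Building randomized similar tests from functions with known mean goes back to Wijsman \cite{Wijsman} and Linnik \cite{Linnik}. In degree two, our unbiased estimates are of the kind used for heteroscedastic variances \cite{Rao,KSS}. The use of bell-shaped kernels to preserve monotonicity comes from approximation theory \cite{Lorentz}.

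{\em Notations:} We write $[n]=\{1,\dots,n\}$. The Euclidean and operator norms are denoted by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_F$ and the indicator by $\mathbb I$. For a polynomial $f$, $\|f\|_\infty$ is the maximum of $|f|$ on the unit ball. For $T\subseteq[n]$, $I_T$ is the projection onto the coordinates in $T$. A {\em sign matrix} is a diagonal matrix with diagonal entries $\pm1$. The letter $C$ stands for absolute constants that may change from line to line.

\section{Problem setting}
This section defines exact radius rules and lists our assumptions.

\subsection{Data Generation}
We observe $Y_t=\varphi_t\tr\theta^*+W_t$ for $t\in[n]$, where $\varphi_t\in\BR^d$ is deterministic. In matrix form,
\begin{equation}
y=\Phi\theta^*+w .
\end{equation}
Regressors that are independent of the noise are covered by conditioning. We always assume that $n>d$ and that $R\doteq\Phi\tr\Phi$ is nonsingular. Let $U$ be the range of $\Phi$, let $H$ be the orthogonal projection onto $U$, and let $M\doteq I-H$. The largest {\em leverage} is $\gamma\doteq\max_tH_{tt}$. With $\hat\theta\doteq R^{-1}\Phi\tr y$, the classical ellipsoid of radius $r$ is
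\begin{equation}
\CE(r)\doteq\{\theta\in\BR^d:(\theta-\hat\theta)\tr R\,(\theta-\hat\theta)\le r^2\}.
\end{equation}
It contains $\theta^*$ if and only if $\|Hw\|\le r$. For a confidence level $p\in(0,1)$, the asymptotic theory uses
\begin{equation}
\rcl^2\doteq\mu\,\|My\|^2/(n-d),
\end{equation}
where $\mu$ is the $p$-quantile of the $\chi^2$ distribution with $d$ degrees of freedom.

A {\em radius rule} is a measurable function $\hat r=\hat r(y,\omega)\in[0,\infty]$. Here $\omega$ is a random seed with a fixed distribution, independent of the noise, and $\BP_\omega$ denotes probability over the seed alone. The rule may depend on $\Phi$ and $p$. We call it {\em exact} if
\begin{equation}\label{eq:exact}
\BP\big(\theta^*\in\CE(\hat r)\big)=p
\end{equation}
for every $\theta^*$ and every noise that satisfies \ref{a:noise} below. The rule that returns $\infty$ with probability $p$ and $0$ otherwise is exact and useless, so we look for exact rules that are finite and small.

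\subsection{Assumptions}
\begin{assumption}\label{a:noise}
The variables $W_1,\dots,W_n$ are independent, nonatomic and symmetric about zero.
\end{assumption}
The distributions may change with $t$ and need not have moments. Under \ref{a:noise}, $Dw$ has the distribution of $w$ for each sign matrix $D$. Moreover, $Aw\ne0$ almost surely for each matrix $A\neq0$, as conditioning on all but one coordinate shows.

\begin{assumption}\label{a:generic}
The matrix $\Phi\tr D\Phi$ is nonsingular for every sign matrix $D$.
\end{assumption}
This assumption is used only for the negative result. Each $\det(\Phi\tr D\Phi)$ is a polynomial in $\Phi$ that is nonzero at $\Phi=[I\ \,0]\tr$. Hence \ref{a:generic} holds almost surely if the regressors have a joint density. The same is true for finite impulse response models whose inputs have a joint density, since a unit impulse produces this $\Phi$.

\begin{assumption}\label{a:blocks}
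The set $[n]$ is partitioned into blocks $T_1,\dots,T_L$ such that $R_j\doteq\sum_{t\in T_j}\varphi_t\varphi_t\tr$ satisfies
\begin{equation}
\frac1{2L}R\preceq R_j\preceq\frac2LR,\qquad j\in[L].
\end{equation}
\end{assumption}
This is a persistence of excitation condition, and it can be checked from the regressors. It follows from small leverage, with no dependence on $d$.
\begin{lemma}\label{lem:partition}
If $L$ is a power of two and $\gamma\le1/(750L)$, then some partition satisfies \ref{a:blocks}.
\end{lemma}
The proofs of all lemmas are in the appendices.

\section{The Sign-Perturbed Sums method}\label{sec:sps}
This section recalls the constructions with which our results should be compared.

\subsection{Exact Regions and Outer Ellipsoids}
Let $p=1-q/m$ with integers $m>q>0$. SPS \cite{SPS} sets $D_0=I$ and draws independent uniform sign matrices $D_1,\dots,D_{m-1}$. It accepts $\theta$ if the value with $i=0$ is not among the $q$ largest of the numbers $\|HD_i(y-\Phi\theta)\|$, with ties broken at random. At $\theta^*$ these numbers are
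\begin{equation}\label{eq:oracle}
\xi_i\doteq\|HD_iw\|,\qquad i=0,\dots,m-1.
\end{equation}
They are exchangeable, which gives exact coverage. We call the $q$th largest of $\xi_1,\dots,\xi_{m-1}$ the {\em oracle radius} and denote it by $\xi^*$. It is an empirical $p$-quantile of replicas of the LS error $\xi_0$, and it cannot be computed from the data.

The EOA maximizes $\|H(y-\Phi\theta)\|$ subject to $\|H(y-\Phi\theta)\|\le\|HD_i(y-\Phi\theta)\|$ for each $i\geq1$, and it takes the $q$th largest optimum as its radius. Its coverage is at least $p$. For $\sigma$-subgaussian noises, $R\succeq n\lambda_0I$, and under excitation and coherence conditions, \cite{SC2} bounds its semi-axes with high probability by a quantity of order $\sigma\sqrt{d/(n\lambda_0)}$.

If $n<2d$, the EOA radius is infinite. Indeed, there is then a nonzero $u\in U\cap D_iU$, and $\|HD_i(My+cu)\|^2=\|HD_iMy\|^2+\|cu\|^2$ for all $c\in\BR$, so a whole line is feasible.

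\subsection{Exact Ellipsoids with Other Centers}
The following construction is in the spirit of \cite{Hartigan,McCarthy,Koning}. Let $m$ be a power of two. Split the data into $m$ blocks of full rank, with LS estimates $\hat\theta_j$, and index the blocks by the group $\mathbb Z_2^{\log_2m}$. For each character $\chi$ of this group, put $u_\chi\doteq m^{-1}\sum_j\chi(j)\Phi(\hat\theta_j-\theta^*)$. For $\chi\ne1$ this vector does not involve $\theta^*$. Flipping the block signs by characters permutes the $u_\chi$ transitively, so the rank of $\|u_1\|$ is uniform. This yields an exact ellipsoid around $m^{-1}\sum_j\hat\theta_j$.

This center is $\hat\theta$ if all blocks have the same Gram matrix. Such regressors violate \ref{a:generic}, and they show that \ref{a:generic} cannot be dropped from the next theorem.

\section{Necessity of continuous randomization}
Our first result shows that, for generic regressors, the inexactness of the EOA cannot be removed by a better use of the data and the signs.

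\begin{theorem}\label{thm:no}
Let $d\ge2$, assume \ref{a:generic}, and let $\mathcal V\subseteq(0,\infty)^n$ be open and nonempty. Suppose that a radius rule satisfies \eqref{eq:exact} for every $\theta^*$ and every noise $w\sim\mathcal N(0,\operatorname{diag}(v))$ with $v\in\mathcal V$. Then, for Lebesgue almost every $y$,
\begin{equation}
\BP_\omega\big(\hat r(y,\omega)=r\big)=0\qquad\text{for all }r\in(0,\infty).
\end{equation}
In particular, if the seed takes at most countably many values, then $\BP_\omega(\hat r\in\{0,\infty\})=1$ for almost every $y$.
\end{theorem}

The rule need not be continuous or equivariant. Thus, although the radius based on the $F$-distribution is exact for equal variances, no positive and finite function of the data stays exact in any neighborhood of that case.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:no}}]
We turn exactness into an identity with one term for each sign matrix, and average it over spheres. An atom of $\hat r$ makes one term jump down, and we show that no other term can jump up.

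{\em Step i)} Let $F(c,y)\doteq\BP_\omega(\|My\|^2+\hat r(y,\omega)^2\ge c)$. This function is Borel and nonincreasing in $c$. Since $My=Mw$, the coverage at $\theta$ is $\BE F(\|w\|^2,\Phi\theta+w)$. For fixed $\theta$, the average of $F(\|w\|^2,\Phi\theta+Dw)$ over all sign matrices is a bounded function of $(w_1^2,\dots,w_n^2)$, and its mean is $p$ for all $v\in\mathcal V$. By uniqueness of the Laplace transform it equals $p$ almost everywhere. By Fubini's theorem,
\begin{equation}\label{eq:orbit}
\sum_DF(\|w\|^2,\Phi\theta+Dw)=2^np\qquad\text{for almost every }(\theta,w).
\end{equation}

{\em Step ii)} The map $(\theta,w)\mapsto(y,u)\doteq(\Phi\theta+w,Hw)$ is a linear bijection onto $\BR^n\times U$. In the new variables,
\[
w=My+u,\qquad\Phi\theta+Dw=A_Dy+(D-I)u,\qquad A_D\doteq H+DM.
\]
The matrix $A_D$ is invertible. Indeed, $A_Dy=0$ gives $DHy=-My$, hence $HDHy=0$. Then $Hy=0$ by \ref{a:generic}, and so $My=0$.

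Let $\zeta$ be uniform on the unit sphere of $U$, and define
\[
J_D(c,r)\doteq\BE\,F\big(c,A_Dy+r(D-I)\zeta\big),\qquad c(r)\doteq\|My\|^2+r^2.
\]
Using polar coordinates for $u$ in \eqref{eq:orbit}, we get for almost every $y$ that
\begin{equation}\label{eq:radial}
\sum_DJ_D(c(r),r)=2^np\qquad\text{for almost every }r>0.
\end{equation}

{\em Step iii)} The next lemma is the only place where $d\ge2$ is used. It is essential that its exceptional set does not depend on $c$.
\begin{lemma}\label{lem:sphere}
Let $F:\BR\times\BR^n\to[0,1]$ be Borel and nonincreasing in its first argument. Let $d\geq2$, let $B:\BR^d\to\BR^n$ be linear, and let $\zeta$ be uniform on the unit sphere of $\BR^d$. Then, for almost every $x\in\BR^n$, all the functions $r\mapsto\BE F(c,x+rB\zeta)$, $c\in\BR$, are continuous on $(0,\infty)$.
\end{lemma}
As each $A_D$ is invertible, almost every $y$ both satisfies \eqref{eq:radial} and makes $J_D(c,\cdot)$ continuous for all $D$ and $c$. Fix such a $y$ and any $r_0>0$. Choose sequences $r_i\uparrow r_0$ and $r_i'\downarrow r_0$, with $r_i<r_0<r_i'$, along which \eqref{eq:radial} holds. Put
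\[
\Delta_{D,i}\doteq J_D(c(r_i),r_i)-J_D(c(r_i'),r_i'),\qquad\text{so that}\quad\sum_D\Delta_{D,i}=0 .
\]
By monotonicity in the first argument and continuity in the second,
\[
\Delta_{D,i}\ge J_D(c(r_0),r_i)-J_D(c(r_0),r_i')\to0
\]
for every $D$. Therefore $\limsup_i\Delta_{I,i}\le0$. On the other hand, $\Delta_{I,i}=\BP_\omega(r_i\le\hat r<r_i')\ge\BP_\omega(\hat r=r_0)$, so this probability is zero.
\end{proof}

\section{Exact ellipsoids and their sample complexity}\label{sec:exact}
In view of Theorem~\ref{thm:no}, we design the distribution of the radius given the data. Call $S:[0,\infty)\to[0,1]$ {\em admissible} if it is continuous, nonincreasing and tends to zero. For such an $S$, which may depend on the data and on random signs, draw $\omega_0$ uniformly from $(0,1)$ and set
\begin{equation}\label{eq:invert}
\hat r\doteq\sup\{r\ge0:S(r)\ge\omega_0\},\qquad\sup\emptyset\doteq0.
\end{equation}
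Then $\hat r$ is finite, and for $r>0$ the event $\hat r\ge r$ has conditional probability $S(r)$. Since $Hw\ne0$ almost surely,
\begin{equation}\label{eq:cover}
\BP\big(\theta^*\in\CE(\hat r)\big)=\BE\,S(\|Hw\|).
\end{equation}

Throughout this section we assume \ref{a:blocks}, and sign matrices are constant on the blocks. Thus $D,D_1,D_2,\dots$ are independent copies of $\sum_j\alpha_jI_{T_j}$ with i.i.d.\ uniform signs $\alpha_j$, also in \eqref{eq:oracle}. Let $P_j$ be the orthogonal projection onto $I_{T_j}U$. Then $P\doteq\sum_jP_j$ projects onto a space $V\supseteq U$ of dimension $Ld$. It commutes with $H$, $M$ and $D$, and $D$ acts on $V$ as $\sum_j\alpha_jP_j$. With $h\doteq2/L$, \ref{a:blocks} says that
\begin{equation}\label{eq:blocks}
\frac{\|u\|^2}{2L}\le\|P_ju\|^2\le h\|u\|^2\quad(u\in U),\qquad\text{hence}\quad\|HP_j\|^2\le h.
\end{equation}
Khintchine's inequality for vectors, $\BE\|\sum_j\alpha_jv_j\|^{2l}\le(2l-1)!!\,(\sum_j\|v_j\|^2)^l$, then gives
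\begin{equation}\label{eq:khin}
\BE\|HDz\|^{2l}\le(2l-1)!!\,h^l\|z\|^{2l},\qquad z\in V,\quad l\geq1 .
\end{equation}

The radius will be computed from the residual $e\doteq MPy=MPw$. It is almost surely nonzero, and we set $\hat r=0$ if $e=0$. Define
\begin{equation}\label{eq:scale}
\lambda(r)\doteq(\|e\|^2+r^2)^{1/2},\qquad s(r)\doteq\|e\|^2/\lambda(r)^2 .
\end{equation}
The reason for this normalization is that $\lambda(\|Hw\|)=\|Pw\|$, which sign changes do not affect.

\subsection{A Closed-Form Exact Radius}
The mechanism is already visible with quadratic polynomials.
\begin{proposition}\label{prop:closed}
Assume \ref{a:blocks} with $L\ge6+2\max\{1,p/(1-p)\}$. There is a unique symmetric operator $X=\sum_jP_jXP_j$ on $V$ with $\sum_jP_jMXMP_j=P$, and the rule
\begin{equation}
\hat r^2=\max\big\{0,\ p\,e\tr Xe/\omega_0-\|e\|^2\big\}
\end{equation}
is exact. It satisfies $\hat r\le\|Pw\|/\sqrt{\omega_0}$.
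\end{proposition}
\begin{proof}
For block diagonal $X$ let $\mathcal TX\doteq\sum_jP_jMXMP_j$. By \eqref{eq:blocks},
\[
\|X-\mathcal TX\|=\max_j\|P_j(HX+XH-HXH)P_j\|\le3h\|X\|,\qquad\|P-\mathcal TP\|\le h.
\]
So $\mathcal T$ is invertible, and $X=\mathcal T^{-1}P$ satisfies $\|X-P\|\le h/(1-3h)=2/(L-6)$. Hence $0\preceq pX\preceq P$, which gives the bound on $\hat r$ and shows that $S(r)=p\,e\tr Xe/\lambda(r)^2$ is admissible. Let $z=Pw/\|Pw\|$. Since $Dz$ is distributed as $z$, the coverage \eqref{eq:cover} is $p\,\BE[z\tr DMXMDz]=p\,\BE[z\tr(\mathcal TX)z]=p$.
\end{proof}
For $p=0.9$, 24 blocks are enough. For fixed $L$, bounded variances and $R\succeq n\lambda_0I$, the semi-axes are of order $\sqrt{d/n}$ in probability. However, this radius stays random in the limit and has a heavy tail. Reaching the classical radius requires polynomials of higher degree.

\subsection{The Exact Ellipsoid Algorithm}
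We need two ingredients. The first is a polynomial version of the rank test of SPS.
\begin{lemma}\label{lem:rank}
Let $p=1-q/m$ and let $\nu\ge2$ be an integer. There is a polynomial $\Psi(x_0,\dots,x_{m-1})$, even and of degree at most $6\nu$ in each variable, with the following properties on $[0,1]^m$.
\begin{enumerate}
\item[(a)] It takes values in $[0,1]$, is nonincreasing in $x_0$, and is nondecreasing in the other variables.
\item[(b)] $\BE\Psi(X)=p$ for every exchangeable random vector $X$.
\item[(c)] $|\partial\Psi/\partial x_i|\le2\nu$ for all $i$.
\item[(d)] If $x^*\neq x_0$ is the $q$th largest of $x_1,\dots,x_{m-1}$, then $|\Psi(x)-\mathbb I(x_0<x^*)|\le Cm\nu^{-2}(x_0-x^*)^{-2}$.
\end{enumerate}
\end{lemma}

The second ingredient estimates polynomials of the noise from residuals, without bias. Let $\CP_l$ be the space of homogeneous polynomials $f$ of degree $2l$ on $V$ with $f(Dz)=f(z)$ for all values of $D$. A homogeneous polynomial $G$ of degree $2l$ is a {\em residual representation} of $f\in\CP_l$ if
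\begin{equation}\label{eq:rep}
\BE\,G(MDz)=f(z)\qquad\text{for all }z\in V.
\end{equation}
\begin{lemma}\label{lem:rep}
Assume \ref{a:blocks}, and let $l\ge1$ and $f\in\CP_l$.
\begin{enumerate}
\item[(a)] If $3l\le L$, then $f$ has a residual representation with $\|G\|_\infty\le192^l\|f\|_\infty$.
\item[(b)] If $12l^2\le L$, then $f$ has a residual representation with $\|G\|_\infty\le3\|f\|_\infty$.
\end{enumerate}
\end{lemma}
The two lemmas are compatible for the following reason. The normalized LS error has size $L^{-1/2}$, so a polynomial test can resolve it once its degree is much larger than $\sqrt L$. Coverage errors can be removed up to degrees of order $L$. Algorithm~\ref{alg:exact} works in between, with degrees of order $L^{3/4}$.

\begin{algorithm}[t]
\caption{Pseudocode: Exact Classical Ellipsoid}\label{alg:exact}
\begin{algorithmic}[1]
\STATE Given $p=1-q/m$ and the $L$ blocks, set
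\[
k\doteq\lfloor\sqrt L/4\rfloor,\qquad\nu\doteq\lfloor L^{3/4}/(800m)\rfloor,\qquad\eta\doteq m/(25L^{1/4}),\qquad N\doteq k+3m\nu .
\]
\STATE With $\Psi$ from Lemma~\ref{lem:rank}, define
\begin{align*}
\Theta(x)&\doteq(1-x_0^2)^k\,[(1-\eta)\Psi(x)+\eta p],\\
g(z)&\doteq\BE\,\Theta\big(\|HDz\|,\|HD_1MDz\|,\dots,\|HD_{m-1}MDz\|\big)-p,\qquad z\in V.
\end{align*}
Write $g=\sum_{l=0}^Ng_l$ with $g_l\in\CP_l$, and let $\bar g(z)\doteq\sum_{l\le k}g_l(z)\|z\|^{2(k-l)}\in\CP_k$.
\STATE Let $G_k$ represent $\bar g$ as in Lemma~\ref{lem:rep}(b). For $k<l\le N$, let $G_l$ represent $g_l$ as in Lemma~\ref{lem:rep}(a).
\STATE Compute $e=MPy$, draw $D_1,\dots,D_{m-1}$, and with $\lambda=\lambda(r)$ and $s=s(r)$ put
\begin{align*}
S(r)&\doteq(1-\eta)\,s^k\,\Psi\Big(\frac r\lambda,\frac{\|HD_1e\|}\lambda,\dots,\frac{\|HD_{m-1}e\|}\lambda\Big)+c(s),\\
c(s)&\doteq\eta p\,s^k-\sum_{l=k}^NG_l(e/\|e\|)\,s^l .
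\end{align*}
\STATE Draw $\omega_0$, compute $\hat r$ from \eqref{eq:invert}, and return $\CE(\hat r)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:exact}
Assume \ref{a:blocks} with $L\ge\max\{200,m\}^4$. Then Algorithm~\ref{alg:exact} is well defined and returns a finite radius. For every $\theta^*$ and every noise satisfying \ref{a:noise},
\begin{equation}
\BP\big(\theta^*\in\CE(\hat r)\big)=p .
\end{equation}
Moreover, the radius is close to the oracle radius: for all $\varepsilon\in(0,1]$,
\begin{equation}\label{eq:close}
\BP\left(|\hat r-\xi^*|>\varepsilon\,\frac{\|Pw\|}{\sqrt L}\right)\le\frac m{L^{1/4}}+\frac{Cm^3}{\varepsilon^2\sqrt L}.
\end{equation}
\end{theorem}

Neither $n$ nor $d$ appears in the condition on $L$. By Lemma~\ref{lem:partition}, the theorem applies whenever $\gamma$ is below a constant that depends only on $p$. If the noises have variance $\sigma^2$, then $\BE\|Pw\|^2/L=\sigma^2d=\BE\|Hw\|^2$, so \eqref{eq:close} bounds a relative error. It gives the following analogue of the PAC bound of \cite{SC2}, now for an exact ellipsoid.

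\begin{corollary}\label{cor:pac}
Let $\varepsilon,\delta\in(0,1)$, and assume \ref{a:noise} and \ref{a:blocks} with $L\ge Cm^6(\varepsilon\delta)^{-4}$. If the noises are $\sigma$-subgaussian and $R\succeq n\lambda_0I$, then with probability at least $1-\delta$,
\begin{equation}
\sup_{\theta\in\CE(\hat r)}\|\theta-\hat\theta\|\le(1+\varepsilon)\,\sigma\,\frac{\sqrt d+\sqrt{2\log(2m/\delta)}}{\sqrt{n\lambda_0}} .
\end{equation}
\end{corollary}
\begin{proof}
For large $C$, Theorem~\ref{thm:exact} applies and the right side of \eqref{eq:close} is at most $\delta/2$. For an orthogonal projection $Q$ of rank $a$, \cite{Hsu} gives $\BP(\|Qw\|>\sigma(\sqrt a+\sqrt{2x}))\le\exp(-x)$. Apply this with $x=\log(2m/\delta)$ to $P$ and to the $m-1$ projections $D_iHD_i$, and take a union bound.
\end{proof}

\begin{corollary}\label{cor:eff}
Let $p$ be rational, and consider regressor matrices with $\gamma\to0$ as $n\to\infty$, where $d$ may depend on $n$. For all large $n$ there are finite exact rules such that $\hat r/\rcl\to1$ in probability for every i.i.d.\ noise sequence that satisfies \ref{a:noise} and has finite variance.
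\end{corollary}
The proof is in Appendix~\ref{app:eff}. Thus the randomization that Theorem~\ref{thm:no} requires can have a vanishing effect on the radius.

\begin{remark}
The polynomial $g$ is a finite average, and the representations in Lemma~\ref{lem:rep} are finite sums of evaluations. Hence, once the blocks are given, $S$ can be computed with $\mathcal O(nd^2)+C_Ld^3$ operations. The constant $C_L$ depends only on $L$, but it is enormous.
\end{remark}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:exact}}]
The function $g$ is the coverage error of the uncorrected test $\Theta$. We show that $g$ is small and that its high-degree parts decay quickly. It follows that the correction leaves $S$ admissible. We then compute the coverage and compare $\hat r$ with $\xi^*$.

The condition on $L$ gives
\begin{equation}\label{eq:params}
0.24\sqrt L\le k\le\frac{L^{3/4}}{800},\qquad\nu\ge\frac{L^{3/4}}{900m}\geq2,\qquad N\le\frac{L^{3/4}}{200},\qquad\eta\le\frac1{25}.
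\end{equation}
In particular, $12k^2\le L$ and $3N\le L$. The polynomial $\Theta$ is even in each variable and has total degree at most $2N$. So $g$ is an even polynomial of degree at most $2N$, and it is invariant under sign matrices. Hence the algorithm is well defined.

{\em Step i)} Let $\|z\|=1$. The matrices $D,D_1D,\dots,D_{m-1}D$ are i.i.d., so Lemma~\ref{lem:rank}(b) gives
\[
\BE\,\Psi\big(\|HDz\|,\|HD_1Dz\|,\dots,\|HD_{m-1}Dz\|\big)=p.
\]
Replacing $\|HD_iDz\|$ by $\|HD_iMDz\|$ changes this argument by at most $\|HD_iHDz\|$. Two applications of \eqref{eq:khin} give
\begin{equation}\label{eq:double}
\BE\|HD_iHDz\|^2\le h^2 .
\end{equation}
Using also Lemma~\ref{lem:rank}(c) and $1-(1-x_0^2)^k\le kx_0^2$, we obtain
\begin{equation}\label{eq:small}
|g(z)|\le kh+2\nu mh\le Nh\le L^{-1/4}/100 .
\end{equation}

{\em Step ii)} By V.~Markov's coefficient inequality \cite{Borwein}, a polynomial of degree at most $a$ that is bounded by one on $[-1,1]$ has $j$th coefficient at most $a^j/j!$ in absolute value. Since $|\Theta|\le1$ on $[-1,1]^m$, we can apply this along lines through the origin. Thus the homogeneous part of $\Theta$ of degree $2l$ is bounded by $(2N)^{2l}\max_i|x_i|^{2l}/(2l)!$. For $\|z\|\le1$, each of the $m$ arguments of $\Theta$ in the definition of $g$ has $2l$th moment at most $(2l-1)!!\,h^l$, by \eqref{eq:khin}. Therefore, for $l\ge1$,
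\[
\|g_l\|_\infty\le m\,\frac{b^l}{l!},\qquad b\doteq2N^2h\le\frac{\sqrt L}{10^4}\le\frac k{2400}.
\]
For $l>k$, the bound $l!\ge(l/3)^l$ gives $192^l\|g_l\|_\infty\le m(576b/k)^l\le m4^{-l}$. Hence
\begin{equation}\label{eq:tail}
\sum_{l>k}\frac lk\,192^l\|g_l\|_\infty\le m2^{-k}.
\end{equation}
On the unit sphere $\bar g=g-\sum_{l>k}g_l$, so $\|\bar g\|_\infty\le L^{-1/4}/100+m2^{-k}$ by \eqref{eq:small} and \eqref{eq:tail}. Lemma~\ref{lem:rep} now yields
\begin{equation}\label{eq:budget}
\sum_{l=k}^N\frac lk\|G_l\|_\infty\le\frac3{100L^{1/4}}+4m2^{-k}\le\frac1{25L^{1/4}}=\frac\eta m\le\eta\min\{p,1-p\},
\end{equation}
where we used $400mL^{1/4}\le400\sqrt L\le2^k$.

{\em Step iii)} By \eqref{eq:budget}, for $s\in[0,1]$,
\[
c'(s)\ge ks^{k-1}\Big(\eta p-\sum_{l=k}^N\frac lk\|G_l\|_\infty\Big)\ge0,\qquad c(0)=0,\qquad c(1)\le\eta .
\]
As $r$ grows, $r/\lambda$ increases, while $s$ and the ratios $\|HD_ie\|/\lambda$ decrease to zero. All of them lie in $[0,1]$. By Lemma~\ref{lem:rank}(a), $S$ is admissible.

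Let $z=Pw/\|Pw\|$. At $r=\|Hw\|$ we have $e/\lambda=Mz$, $r/\lambda=\|Hz\|$ and $s=1-\|Hz\|^2$. By homogeneity of the $G_l$,
\[
S(\|Hw\|)=\Theta\big(\|Hz\|,\|HD_1Mz\|,\dots,\|HD_{m-1}Mz\|\big)-\sum_{l=k}^NG_l(Mz).
\]
Replacing $z$ by $Dz$ does not change the expectation. Given $z$, the average over $D,D_1,\dots,D_{m-1}$ is then, by \eqref{eq:rep},
\[
p+g(z)-\bar g(z)-\sum_{l>k}g_l(z)=p .
\]
Together with \eqref{eq:cover}, this proves exactness.

{\em Step iv)} Let $\hat\xi\le\|e\|$ be the $q$th largest of the numbers $\|HD_ie\|$, and put $a\doteq\varepsilon\|e\|/(2\sqrt L)$. At $r=\hat\xi\pm a$ we have $\lambda^2\le5\|e\|^2$. So the error in Lemma~\ref{lem:rank}(d) is at most
\[
\Delta\doteq\frac{CmL}{\nu^2\varepsilon^2}\le\frac{Cm^3}{\varepsilon^2\sqrt L}.
\]
Since $0\le c\le\eta$ and $1-s(r)^k\le kr^2/\|e\|^2$, we get
\[
S(\hat\xi+a)\le\eta+\Delta,\qquad1-S(\hat\xi-a)\le\eta+\Delta+k\hat\xi^2/\|e\|^2,
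\]
where the second inequality is needed only if $\hat\xi>a$. By \eqref{eq:khin}, $\BE[\hat\xi^2/\|e\|^2]\le mh$. Hence
\[
\BP(|\hat r-\hat\xi|>a)\le2\eta+2\Delta+kmh .
\]
Finally, $HD_iw=HD_iPw$, so $|\hat\xi-\xi^*|\le\|Pw\|\max_i\|HD_iHz\|$. By symmetry, \eqref{eq:double} and Markov's inequality, this exceeds $\varepsilon\|Pw\|/(2\sqrt L)$ with probability at most $16m/(\varepsilon^2L)$. Since $\|e\|\le\|Pw\|$ and $kh\le L^{-1/2}$, the bound \eqref{eq:close} follows.
\end{proof}

\section{Exact ellipsoids in high dimensions}
Assumption \ref{a:blocks} forces $n\ge Ld$, and any method that compares estimates from disjoint subsamples needs $n\ge2d$. The next theorem shows that exactness is not subject to this limit.

\begin{theorem}\label{thm:high}
Let $p\in(0,1)$ and $d/n\to\rho\in(0,1)$. Let the rows of $\Phi$ be i.i.d.\ centered Gaussian vectors with a nonsingular covariance matrix. There are sets $\mathcal G_n$ of regressor matrices with $\BP(\Phi\in\mathcal G_n)\to1$, and for each $\Phi\in\mathcal G_n$ a finite exact radius rule, such that for every $\varepsilon>0$,
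\begin{equation}
\sup_{\Phi\in\mathcal G_n}\ \sup_{y\notin U}\ \BP_\omega\big(|\hat r/\rcl-1|>\varepsilon\big)\to0 .
\end{equation}
\end{theorem}

For each fixed $\Phi\in\mathcal G_n$, the coverage is exactly $p$ under all noises that satisfy \ref{a:noise}, even if their distributions depend on $\Phi$. The remaining case $\rho=0$ is covered by Corollary~\ref{cor:eff}, because then $\gamma\to0$ in probability, by \eqref{eq:entries} below.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:high}}]
We use no blocks here. Thus $V=\BR^n$, $P=I$, $e=My$, and $D$ has $n$ i.i.d.\ uniform signs. Definitions \eqref{eq:scale} and \eqref{eq:rep} are read accordingly. The normalized LS error is now of constant size, so polynomials of fixed degree are enough. Put $\beta\doteq1-d/n$ and $B\doteq M-\beta I$.

{\em Step i)} The following lemma takes the place of Lemma~\ref{lem:rep}.
\begin{lemma}\label{lem:high}
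Fix $j\ge1$. With probability tending to one, the polynomial $g_j(z)\doteq\BE_D(z\tr DBDz)^j$ has a residual representation $G_j$. It can be chosen so that $\|G_j\|_\infty\to0$ in probability.
\end{lemma}

{\em Step ii)} Let $\beta_0\doteq1-\rho$ and fix $0<\varepsilon<\min\{p,1-p,\rho,\beta_0\}$. There is a polynomial $\psi$ with $\psi(0)=0$, $\psi(\beta_0)=p$ and
\begin{equation}\label{eq:psi}
\min_{[0,1]}\psi'>0,\qquad\psi(\beta_0-\varepsilon)<\varepsilon,\qquad\psi(\beta_0+\varepsilon)>1-\varepsilon,\qquad\psi(1)<1 .
\end{equation}
To obtain one, take a $C^1$ function with these properties, approximate its derivative uniformly by a polynomial, integrate and rescale. Let $\psi_n\doteq p\psi/\psi(\beta)$, and expand it as $\psi_n(s)=p+\sum_{j\geq1}c_j(s-\beta)^j$. The number of terms is fixed, and the coefficients are bounded in $n$. Define
\[
\psi_{n,e}(s)\doteq\psi_n(s)-\sum_{j\ge1}c_j\,G_j(e/\|e\|)\,s^j,\qquad S(r)\doteq\psi_{n,e}(s(r)).
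\]
By Lemma~\ref{lem:high}, $\psi_{n,e}\to\psi$ in $C^1[0,1]$, uniformly in $e\ne0$, in probability. So with probability tending to one, all the $\psi_{n,e}$ satisfy \eqref{eq:psi}. For such $\Phi$ the function $S$ is admissible, and we define $\hat r$ by \eqref{eq:invert}.

{\em Step iii)} Let $z=w/\|w\|$. At $r=\|Hw\|$ we have $s=\|Mz\|^2=\beta+z\tr Bz$. Hence
\[
S(\|Hw\|)=p+\sum_{j\ge1}c_j\big[(z\tr Bz)^j-G_j(Mz)\big].
\]
When $z$ is replaced by $Dz$, each bracket has mean zero over $D$. By \eqref{eq:cover}, the rule is exact.

{\em Step iv)} For $0<s<1$ we have $\BP_\omega(s(\hat r)\le s)=\psi_{n,e}(s)$. So $|s(\hat r)-\beta_0|\le\varepsilon$ with probability at least $1-2\varepsilon$, for every $y\notin U$. Moreover, $s(\rcl)=(n-d)/(n-d+\mu)\to\beta_0$, since $\mu/d\to1$. As $r^2=\|e\|^2(1/s(r)-1)$, the theorem follows by letting $\varepsilon$ tend to zero slowly enough with $n$.
\end{proof}

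\section{Discussion}
The results identify the cost of making the classical ellipsoid exact under symmetry alone. To first order there is no cost in the radius, either for small leverage or for Gaussian regressors with $d/n\to\rho<1$. For generic regressors and $d\ge2$, the cost is a continuous random seed. In particular, no refinement of the semidefinite programs of \cite{SPS,SC2} that uses only the data and the signs can give a nontrivial exact ellipsoid. Theorem~\ref{thm:no} concerns exact equality: rounding $\omega_0$ up to $b$ binary digits changes the coverage of our rules by at most $2^{-b}$, for all noises.

There are several limitations. The constants of Theorem~\ref{thm:exact} put it far from practical sample sizes, and Theorem~\ref{thm:high} gives no explicit sample size, so we report no experiments. Our efficiency statements concern the radius, and they do not imply that the ratio of volumes tends to one when $d$ grows. The rules can return the radius zero, although the probability of this vanishes in Corollary~\ref{cor:eff} and Theorem~\ref{thm:high}. Finally, the proof of Theorem~\ref{thm:no} says nothing about $d=1$, where spherical means do not smooth.

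\section{Conclusion}
We have studied whether the ellipsoid around the least squares estimate can have exact coverage for all independent and symmetric noises. For generic regressors and at least two parameters, this is impossible with a nontrivial deterministic or discretely randomized radius. With one uniform random variable it is possible, and the radius can be asymptotically equal to the classical one. This holds for all regressors with vanishing leverage, and for Gaussian regressors whenever $d/n$ has a limit below one.

Exactness and admissibility are convex constraints on $S$. Optimizing $S$ numerically over polynomials of low degree is therefore a natural route to practical exact ellipsoids. Another open problem is to characterize all regressors that admit a finite exact radius.

\appendices

\section{Proof of Corollary \ref{cor:eff}}\label{app:eff}
\begin{proof}
By Lemma~\ref{lem:partition} we may let $L\to\infty$. Choose $m\to\infty$ with $m^7\le L$ and $pm$ an integer. Let $\sigma^2$ be the noise variance. As $\BE\|Pw\|^2=\sigma^2Ld$, Theorem~\ref{thm:exact} gives $(\hat r-\xi^*)/\sqrt d\to0$ in probability. Since $d/n\le\gamma\to0$, we have $\|My\|^2/(n-d)\to\sigma^2$ in probability. The ratio $\mu/d$ is bounded away from zero. So it remains to show that $(\xi^*)^2/(\sigma^2\mu)\to1$.

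Fix a positive $x\ne1$, and let $Z_i\doteq\mathbb I(\xi_i^2\le x\sigma^2\mu)$. It is enough to show that the average of $Z_1,\dots,Z_{m-1}$ converges in probability to a constant, which is above $p$ for $x>1$ and below $p$ for $x<1$. By passing to subsequences, we may assume that $d\to\infty$ or that $d$ is constant.

If $d\to\infty$, then $\sum_tH_{tt}W_t^2/d\to\sigma^2$ by the weak law for weighted averages. The off-diagonal part of $w\tr Hw$ has mean zero and variance at most $2\sigma^4d$. As $\mu/d\to1$, we get $\BE Z_1\to\mathbb I(x>1)$, which suffices.

If $d$ is constant, condition on $D_1$ and $D_2$. Each vector $\sigma^{-1}R^{-1/2}\Phi\tr D_iw$ has norm $\xi_i/\sigma$ and covariance $I$. Their cross-covariance is $\sum_j\alpha_{1,j}\alpha_{2,j}R^{-1/2}R_jR^{-1/2}$, whose expected squared Frobenius norm is at most $Ldh^2\to0$. Since $\gamma\to0$, Lindeberg's theorem shows that the two vectors converge jointly to independent standard Gaussian vectors. Hence $\BE Z_1\to\BP(\chi^2_d\le x\mu)$ and $\operatorname{Cov}(Z_1,Z_2)\to0$. Chebyshev's inequality completes the proof.
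\end{proof}

\section{Proof of Lemma \ref{lem:high}}
\begin{proof}
Let $\ell=2j$. We identify a homogeneous polynomial $f$ of degree $\ell$ with the symmetric tensor for which $f(z)=\langle f,z^{\otimes\ell}\rangle$. The matrix $\Pi\doteq\BE D^{\otimes\ell}$ is the coordinate projection onto those index tuples in which every index occurs an even number of times. Put $\CA\doteq\Pi M^{\otimes\ell}\Pi$. If $G=\Pi G$ is symmetric and $\CA G=g_j$, then $G$ is a residual representation of $g_j$. The subspace $U$ is uniformly distributed, so we may write $M=OM_0O\tr$ with $M_0$ fixed and $O$ uniform on $SO(n)$.

{\em Step i)} For a fixed unit vector $x$, the variable $x\tr Bx$ is a centered $2$-Lipschitz function of a uniform point on the sphere. By L\'evy's inequality, its $a$th absolute moment is $\mathcal O(n^{-a/2})$ for each $a$. By polarization, the same holds for every entry of $B$. Taking $a=6,2,4$ gives
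\begin{equation}\label{eq:entries}
\vartheta\doteq\max_{s,t}|B_{st}|\to0\ \text{in probability},\qquad\BE\sum_tB_{tt}^2\le C,\qquad\BE\sum_{s,t}B_{st}^4\le C .
\end{equation}
Let $\alpha_t$ be the signs of $D$. Symmetrization does not increase the Frobenius norm, so
\[
\|g_j\|_F^2\le\|\BE_D(DBD)^{\otimes j}\|_F^2=\BE_D\Big(\sum_{s,t}B_{st}^2\alpha_s\alpha_t\Big)^j .
\]
By Bonami's inequality \cite{ODonnell}, the $L^j$ norm of a quadratic polynomial in signs is at most $j$ times its $L^2$ norm. Here the $L^2$ norm is at most $\sum_tB_{tt}^2+(2\sum_{s,t}B_{st}^4)^{1/2}$. Thus $\|g_j\|_F$ is bounded in probability.

{\em Step ii)} We show that $\CA$ has a bounded inverse on the range of $\Pi$. The matrix $M$ is distributed as $OI_TO\tr$, where $T$ is an independent uniform subset of $[n]$ of size $n-d$. For large $n$, the matrix $\BE I_T^{\otimes\ell}$ is diagonal with entries at least $(\beta-\ell/n)^\ell$. Hence
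\begin{equation}\label{eq:mean}
\BE\CA\succeq(\beta-\ell/n)^\ell\,\Pi .
\end{equation}
We now use \cite[Theorem 1.1]{Huang}. It concerns a differentiable function $f$, with values in the symmetric $K\times K$ matrices, of a uniform point on a compact Euclidean submanifold with Ricci curvature at least $\kappa>0$. It states that
\[
\BP(\|f-\BE f\|\ge x)\le2K\exp\Big(-\frac{\kappa x^2}{2v}\Big),\qquad v\doteq\sup\Big\|\sum_i(\partial_if)^2\Big\|,
\]
where the derivatives are taken along an orthonormal tangent basis. For $SO(n)$ we may take $\kappa=(n-2)/4$.

Let $E_{ab}$ be the matrix units, and use the tangent basis $(E_{ab}-E_{ba})O/\sqrt2$, $a<b$. Let $E_{ab}^{(i)}$ act as $E_{ab}$ on the $i$th tensor factor, and put $Y_{ab}^i\doteq\Pi E_{ab}^{(i)}M^{\otimes\ell}\Pi$. Then
\begin{equation}\label{eq:deriv}
\partial_{ab}\CA=\frac1{\sqrt2}\sum_{i=1}^\ell\big(Y_{ab}^i-Y_{ba}^i+(Y_{ab}^i)\tr-(Y_{ba}^i)\tr\big).
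\end{equation}
For a tuple $\mathbf t$ of $\ell-1$ indices, there is at most one index $c(\mathbf t)$ such that $\Pi$ keeps $(c(\mathbf t),\mathbf t)$. So for every tensor $f$ and every matrix $Q$ with $\|Q\|\le1$,
\[
\sum_{a,b}\|\Pi(QE_{ab}\otimes I)f\|_F^2=\sum_{\mathbf t}\sum_{a,b}Q_{c(\mathbf t),a}^2\,f_{b,\mathbf t}^2\le\|f\|_F^2,
\]
where the sum is over those $\mathbf t$ for which $c(\mathbf t)$ exists. Take $Q=I$ and the tensor $M^{\otimes\ell}\Pi f$, and then $Q=M$ and the tensor $(I\otimes M^{\otimes(\ell-1)})\Pi f$. This shows that both $\sum_{a,b}\|Y_{ab}^if\|_F^2$ and $\sum_{a,b}\|(Y_{ab}^i)\tr f\|_F^2$ are at most $\|f\|_F^2$ for $i=1$, and by symmetry for all $i$. Applying the Cauchy--Schwarz inequality to the $4\ell$ terms of \eqref{eq:deriv}, we get $v\le4\ell^2$. Therefore
\[
\BP(\|\CA-\BE\CA\|\ge x)\le2n^\ell\exp\Big(-\frac{(n-2)x^2}{32\ell^2}\Big).
\]
With \eqref{eq:mean}, this gives $\CA\succeq\frac12\beta^\ell\Pi$ with probability tending to one. On that event let $G_j\doteq\CA^{-1}g_j$, with the inverse taken on the range of $\Pi$, which contains $g_j$. The tensor $G_j$ is symmetric, since $\CA$ commutes with permutations of the factors. By Step i), $\|G_j\|_F$ is bounded in probability.

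{\em Step iii)} For fixed vectors $a,b$ in the unit ball,
\begin{equation}\label{eq:bilinear}
\BE_D(a\tr DBDb)^2=\Big(\sum_tB_{tt}a_tb_t\Big)^2+\sum_{s<t}B_{st}^2(a_sb_t+a_tb_s)^2\le3\vartheta^2 .
\end{equation}
Since $\|B\|\le1$, it follows that $\|g_j\|_\infty\le2\vartheta$. Fix a unit vector $z$, let $x\doteq DMDz=\beta z+DBDz$, and let $x'$ be an independent copy of $x$ given $\Phi$. Both lie in the unit ball. By \eqref{eq:bilinear}, $\BE_D|\langle x,z\rangle-\beta|\le2\vartheta$ and $\BE_D|\langle x,x'\rangle-\beta^2|\le4\vartheta$. Hence
\[
\|\BE_Dx^{\otimes\ell}-\beta^\ell z^{\otimes\ell}\|_F^2=\BE_D\langle x,x'\rangle^\ell-2\beta^\ell\,\BE_D\langle x,z\rangle^\ell+\beta^{2\ell}\le8\ell\vartheta .
\]
As $G_j$ is invariant under sign matrices, $g_j(z)=\langle G_j,\BE_Dx^{\otimes\ell}\rangle$. We conclude that
\[
\beta^\ell\|G_j\|_\infty\le2\vartheta+\sqrt{8\ell\vartheta}\,\|G_j\|_F,
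\]
which tends to zero in probability.
\end{proof}

\section{Proofs of the Technical Lemmas}
\begin{proof}[Proof of Lemma \ref{lem:partition}]
We use the standard device of iterating the theorem of Marcus, Spielman and Srivastava \cite[Corollary 1.5]{MSS}. By that result, vectors with $\sum_tv_tv_t\tr=I$ and $\|v_t\|^2\le\delta$ can be split into two sets, on each of which $\sum v_tv_t\tr\preceq(2^{-1/2}+\sqrt\delta)^2I$. For $\delta\le1/4$ this is at most $\frac12(1+4\sqrt\delta)I$, and so both sums are also at least $\frac12(1-4\sqrt\delta)I$.

Let $\epsilon_i\doteq4\sqrt{2^{i+1}\gamma}$ for $0\le i<\log_2L$. Then $\sum_i\epsilon_i\le4\sqrt{L\gamma}/(1-2^{-1/2})\le1/2$. We claim that after $i$ rounds of splitting, every block can have a Gram matrix $R'$ with
\[
2^{-i}\prod_{j<i}(1-\epsilon_j)\,R\preceq R'\preceq2^{-i}\prod_{j<i}(1+\epsilon_j)\,R .
\]
The products lie in $[1/2,2]$. If the claim holds for $i$, then $\|(R')^{-1/2}\varphi_t\|^2\le2^{i+1}\gamma$, and splitting these vectors within each block gives the claim for $i+1$. The case $i=\log_2L$ is \ref{a:blocks}.
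\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sphere}]
{\em Step i)} First let $n=d$ and $B=I$. It is enough to consider $r\in[a,2a]$ and $\|x\|\le b$, for fixed rational $a,b>0$. So we may assume that all the $F(c,\cdot)$ vanish outside one ball, of volume $v$. Define $\mathcal Mf(x)\doteq\sup_{a\le r\le2a}\BE|f(x+r\zeta)|$. The estimates of Schlag \cite{Schlag} for $d=2$, and of Schlag and Sogge \cite{SchlagSogge} for $d\ge3$, include
\begin{equation}\label{eq:schlag}
\|\mathcal Mf\|_{L^4(\BR^d)}\le C_{a,d}\,\|f\|_{L^3(\BR^d)}
\end{equation}
for continuous $f$ with compact support. By monotone convergence, \eqref{eq:schlag} extends to nonnegative lower semicontinuous $f$.

The function $c\mapsto\int F(c,x)\,dx$ is monotone with values in $[0,v]$. So for each integer $K\ge1$ we can split $\BR$ into at most $K$ intervals, on each of which it varies by at most $v/K$. Let $F_j^-$ and $F_j^+$ be the pointwise infimum and supremum of $F(c,\cdot)$ over the $j$th interval. They are monotone limits of Borel functions, and $\int(F_j^+-F_j^-)\le v/K$. Choose a continuous $f_j$ with values in $[0,1]$ and $\int|F_j^--f_j|\le v/K$. Then choose a lower semicontinuous $\Delta_j$ with
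\[
F_j^+-F_j^-+|F_j^--f_j|\le\Delta_j\le2,\qquad\int\Delta_j\le3v/K .
\]
For every $c$ in the $j$th interval, $|F(c,\cdot)-f_j|\le\Delta_j$ everywhere. By \eqref{eq:schlag},
\[
\int\max_j(\mathcal M\Delta_j)^4\le\sum_j\|\mathcal M\Delta_j\|_{L^4}^4\le K\,C_{a,d}^4\,(12v/K)^{4/3}.
\]
This is summable along $K=2^i$. Hence $\max_j\mathcal M\Delta_j(x)\to0$ along that sequence for almost every $x$. For such $x$ and any $c$, the function $r\mapsto\BE F(c,x+r\zeta)$ is a uniform limit on $[a,2a]$ of continuous functions of the form $r\mapsto\BE f_j(x+r\zeta)$.

{\em Step ii)} In general, let $Z\subseteq\BR^n$ be the set where the conclusion fails. It is the projection of the Borel set of those $(x,c,r,(r_i)_i)$ for which $r_i\to r$ witnesses a discontinuity. So $Z$ is analytic, and hence Lebesgue measurable. For any $x_0$, Step i) applied to $(c,u)\mapsto F(c,x_0+Bu)$ shows that $\{u\in\BR^d:x_0+Bu\in Z\}$ is null. Integrating over $x_0$ and using Fubini's theorem shows that $Z$ is null.
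\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rank}]
Let $J(t)\doteq(\sin(\nu t/2)/\sin(t/2))^6$, a cosine polynomial of degree $3\nu-3$. Let $\tau$ have a density $\kappa(s)$ on $[-\pi,\pi]$ proportional to $\int_{|s|}^\pi J(t)\sin t\,dt$. Then $\kappa$ is a cosine polynomial of degree at most $3\nu$, and it is nonincreasing on $[0,\pi]$. We have $J(t)\le\min\{\nu,\pi/t\}^6$ on $(0,\pi]$ and $J(t)\ge(2\nu/\pi)^6$ on $(0,\pi/\nu]$. Therefore
\[
\BE\tau^2=\frac{\int_0^\pi t^3J(t)\sin t\,dt}{3\int_0^\pi tJ(t)\sin t\,dt}\le\frac{6\pi^5\nu/5}{128\nu^3/\pi^4}\le\frac{280}{\nu^2}.
\]

Write $x\in[0,2]$ as $x=2\sin(\phi/2)$ with $\phi\in[0,\pi]$. Let $\phi'\in[0,\pi]$ be the distance from $\phi+\tau$ to $2\pi\mathbb Z$, and put $x'\doteq2\sin(\phi'/2)$. Then $|x'-x|\le|\tau|$. The density of $\phi'$ at $t$ is $\kappa(t-\phi)+\kappa(t+\phi)$, which is a polynomial of degree at most $3\nu$ in $\cos\phi=1-x^2/2$. Moreover,
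\[
\frac{\partial}{\partial\phi}\BP(\phi'\le t)=\kappa(t+\phi)-\kappa(t-\phi)\le0,
\]
because $t+\phi$ is at distance at least $|t-\phi|$ from $2\pi\mathbb Z$. So $x'$ is stochastically nondecreasing in $x$.

Perturb $x_0,\dots,x_{m-1}$ independently in this way, and let $\Psi(x)$ be the probability that $x_0'$ is not among the $q$ largest of $x_0',\dots,x_{m-1}'$. Integrating the product of the densities shows that $\Psi$ is a polynomial of the required form. It takes values in $[0,1]$ on $[-2,2]^m$. Stochastic monotonicity gives (a). Ties have probability zero, so exchangeability gives (b). Bernstein's inequality \cite{Borwein}, applied to $\Psi-1/2$ on $[-2,2]$, gives $|\partial\Psi/\partial x_i|\le3\nu/(4-x_i^2)^{1/2}$, and (c) follows. Finally, an order statistic moves by at most $\max_i|\tau_i|$ under the perturbation. So the error in (d) is at most $\BP(2\max_i|\tau_i|\ge|x_0-x^*|)\le4m\,\BE\tau^2/(x_0-x^*)^2$.
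\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rep}]
We use Banach's theorem \cite{Banach}: on a Euclidean space, the symmetric multilinear form $\tilde f$ of a homogeneous polynomial $f$ satisfies $|\tilde f(z_1,\dots,z_{2l})|\le\|f\|_\infty\prod_i\|z_i\|$.

(a) Merge the blocks into $3l$ groups, each with at least $\lfloor L/(3l)\rfloor\ge L/(6l)$ blocks. Let $Q_i$ be the sum of the $P_j$ in group $i$, and let $Q_J\doteq\sum_{i\in J}Q_i$. By \eqref{eq:blocks}, $\|Q_iu\|^2\ge\|u\|^2/(12l)$ for $u\in U$. Let $B_iz$ be the vector $u\in U$ that minimizes $\|Q_i(z-u)\|$, that is, the LS fit from group $i$. Then $B_i$ is linear, and
\[
B_i=B_iQ_i,\qquad B_iu=u\quad(u\in U),\qquad\|B_iz\|\le\sqrt{12l}\,\|Q_iz\| .
\]

Use coordinates on $V$ that are adapted to the groups. For $J\subseteq[3l]$, let $f_J$ be the sum of those monomials of $f$ that involve exactly the groups in $J$. Then
\[
f_J(z)=f_J(Q_Jz)=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}f(Q_{J'}z),\qquad\text{so}\quad\|f_J\|_\infty\le2^{|J|}\|f\|_\infty .
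\]
By sign invariance, each monomial has even degree in each group. Hence $f_J=0$ for $|J|>l$. For each $J$ with $|J|\le l$, choose distinct groups $i_1,\dots,i_{2l}$ outside $J$, and define
\begin{equation}\label{eq:ustat}
G(z)\doteq\sum_{|J|\le l}\tilde f_J(z-B_{i_1}z,\dots,z-B_{i_{2l}}z).
\end{equation}
Adding an element of $U$ to $z$ does not change $G$, so $G(Mz)=G(z)$.

Let $D'=\sum_i\alpha_i'Q_i$ with independent uniform signs. For $i\notin J$,
\[
Q_J(D'z-B_iD'z)=Q_JD'z-\alpha_i'\,Q_JB_iz .
\]
The form $\tilde f_J$ depends on its arguments only through $Q_J$. Each of the signs $\alpha'_{i_1},\dots,\alpha'_{i_{2l}}$ enters only one argument, and none enters $Q_JD'z$. By multilinearity, averaging the $J$th term of $G(D'z)$ over these signs gives $f_J(D'z)=f_J(z)$. Thus $\BE G(D'z)=f(z)$. Since $D'D$ is distributed as $D$, we get $\BE G(MDz)=\BE G(D'Dz)=\BE f(Dz)=f(z)$.

For $\|z\|\le1$, the mean of $\|Q_{i_1}z\|,\dots,\|Q_{i_{2l}}z\|$ is at most $(2l)^{-1/2}$. By the inequality of arithmetic and geometric means, the product of the norms of the arguments in \eqref{eq:ustat} is at most $(1+\sqrt6)^{2l}\le12^l$. There are at most $8^l$ sets $J$, so $\|G\|_\infty\le8^l\cdot2^l\cdot12^l\|f\|_\infty=192^l\|f\|_\infty$.

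(b) Define $\CA f(z)\doteq\BE f(MDz)$, which maps $\CP_l$ to itself. By sign invariance, $\CA f(z)=\BE f(z-v)$ with $v\doteq DHDz$. Let $\|z\|\le1$. The segment from $z$ to $z-v=DMDz$ lies in the unit ball. By Banach's theorem, the gradient and the Hessian of $f$ have norms at most $2l\|f\|_\infty$ and $2l(2l-1)\|f\|_\infty$ there. By \eqref{eq:blocks} and \eqref{eq:khin},
\[
\|\BE v\|=\Big\|\sum_jP_jHP_jz\Big\|\le h,\qquad\BE\|v\|^2\le h .
\]
Taylor's formula now gives
\[
\|f-\CA f\|_\infty\le\big(2l+l(2l-1)\big)h\|f\|_\infty\le3l^2h\|f\|_\infty\le\tfrac12\|f\|_\infty .
\]
Let $G'$ be the representation of $(I-\CA)^{8l}f$ from part (a), and put $G\doteq G'+\sum_{i=0}^{8l-1}(I-\CA)^if$. Then
\[
\BE G(MD\,\cdot\,)=(I-\CA)^{8l}f+\CA\sum_{i=0}^{8l-1}(I-\CA)^if=f,
\]
and $\|G\|_\infty\le\big((192/256)^l+2\big)\|f\|_\infty\le3\|f\|_\infty$.
\end{proof}

\end{document}
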